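# Hardness of improving on conditionally similar tests with many instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regret an efficient algorithm can save by giving up conditional similarity. The setting is the homoskedastic Gaussian instrumental variables experiment with an unrestricted first stage. A finite grid of alternatives and the number of instruments form the input. Mirror descent comes within $\epsilon$ of the minimax regret $V$ of conditionally similar tests in time polynomial in the input length and $1/\epsilon$. We show that the minimax regret $W$ of all level-$\alpha$ tests can be an arbitrarily small fraction of $V$. However, for every fixed $\alpha\in(0,1)$ and $\eta\in(0,1/2)$, it is NP-hard to distinguish $W\le\eta V$ from $W\ge(1-\eta)V$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with the above running time can guarantee, up to $\epsilon$, to close any fixed positive fraction of the gap. The same holds for weighted average power. Our hard instances have inverse-polynomial regret, so the lower bound does not cover a fixed $\epsilon$.

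## 1 Introduction

Conditioning on a sufficient statistic for the nuisance parameter delivers correct size with no search over the null hypothesis (Moreira, 2003). Aradillas Fernández (2026), henceforth AF, uses this fact to compute approximately minimax regret tests on a finite grid of alternatives. His benchmark is the best conditionally similar test. A nonsimilar test may have lower regret, so one would like an algorithm that competes with all level-$\alpha$ tests, or at least moves the benchmark part of the way toward them.

We prove that, when the number of instruments is allowed to grow, no fixed fraction of this improvement can be guaranteed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Polynomial time here means polynomial in the input length and the inverse tolerance. AF's algorithm, with simulated critical values, meets that standard for any number of instruments. We construct grids on which similarity accounts for either almost all or almost none of the minimax regret, and on which deciding between the two cases is NP-hard. The covariance matrix is the identity and the nuisance parameter ranges over all of $\mathbb R^k$. Only the dimension and the list of alternatives vary with the instance.

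The algorithms available for the larger class search over null distributions. Elliott, Müller and Watson (2015) approximate a least-favorable distribution for a weighted-average-power (WAP) criterion. Aradillas Fernández et al. (2025) prove finite-iteration guarantees when the null is a finite list, and Ketz, McCloskey and Scherer (2025) add an outer search over weights on the alternative. Our result rules out, under the same complexity assumption, a polynomial-time extension of the finite-null guarantee to the linear IV null. Numerical work has found the cost of similarity to be small in particular designs (Andrews, Moreira and Stock, 2008). Section 3 gives a design in which this cost, measured as a ratio of regrets, grows exponentially with the number of instruments.

The reduction builds on the connection between cliques and quadratic forms of Motzkin and Straus (1965). It is related to the hardness of copositivity (Murty and Kabadi, 1987; Dickinson and Gijben, 2014). Our main step, Lemma 1, amplifies a small failure of copositivity into an all-or-nothing restriction on null rejection probabilities.

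## 2 Setup and Lower Bound

### 2.1 Testing problem

With $k$ instruments, the reduced-form and first-stage estimates are independent and satisfy
$$S\sim N(\beta\pi,I_k),\qquad U\sim N(\pi,I_k).\tag{1}$$
The null is $H_0:\beta=0$, with $\pi\in\mathbb R^k$ unrestricted, and $\alpha\in(0,1)$ is fixed throughout. For $k=1$ this is the design of AF's numerical example.

A test is a measurable function $\varphi(s,u)\in[0,1]$. Let $\mathcal L_\alpha$ contain the tests with $\mathbb E_{(0,\pi)}\varphi\le\alpha$ for every $\pi$. Let $\mathcal C_\alpha\subset\mathcal L_\alpha$ contain those whose null rejection probability given $U=u$ equals $\alpha$ for almost every $u$.

At $\theta=(\beta,\pi)$, the Neyman–Pearson test of $(0,\pi)$ against $\theta$ depends only on $S$. Both classes therefore have the same power envelope and the same regret function:
$$b(\theta)=\Phi\big(\Phi^{-1}(\alpha)+|\beta|\,\|\pi\|\big),\qquad \mathcal R(\varphi,\theta)=b(\theta)-\mathbb E_\theta\varphi .$$
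For a grid $\Theta_I=\{\theta_1,\dots,\theta_I\}$ of $I\ge2$ alternatives with rational coordinates, define
$$V_I=\inf_{\varphi\in\mathcal C_\alpha}\max_i\mathcal R(\varphi,\theta_i),\qquad W_I=\inf_{\varphi\in\mathcal L_\alpha}\max_i\mathcal R(\varphi,\theta_i).$$
For a probability vector $w$, define $V(w)$ and $W(w)$ in the same way, using the weighted regret $\sum_iw_i\mathcal R(\varphi,\theta_i)$. Minimizing weighted regret is equivalent to maximizing WAP.

A randomized procedure is *efficient* if it takes a grid and a tolerance $\epsilon\in(0,1)$ and returns a test in time polynomial in the input length and $1/\epsilon$. The test must be a randomized program that obeys the same time bound, reading polynomially many digits of the data.

### 2.2 Conditional best responses with many instruments

Let $L_w(s,u)$ be the likelihood ratio of the $w$-mixture of alternatives with respect to $N(0,I_{2k})$. AF's best response compares $L_w$ with its conditional null quantile. For general $k$ we use a Monte Carlo test in its place (see Dufour, 2006).

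Draw independent $S_1,\dots,S_D\sim N(0,I_k)$. Let $\varrho$ count the draws with $L_w(S_j,U)>L_w(S,U)$, breaking ties with independent uniform variables. Reject with probability
$$\min\{1,(\alpha(D+1)-\varrho)_+\}.\tag{2}$$
The following is a routine extension of AF's Proposition 1. It supplies the upper bound that our lower bound matches.

**Proposition 1.** *In model (1), AF's algorithm with best responses (2) gives an efficient procedure. Its output is conditionally similar and, with probability at least $3/4$, has maximum regret at most $V_I+\epsilon$. A single best response has weighted regret at most $V(w)+\epsilon$.*

Exact similarity refers to exact random draws. With finitely many digits, size may exceed $\alpha$ by an exponentially small amount. The lower bound allows for this.

### 2.3 Limits on algorithm guarantees

Deciding whether a graph $G$ on $n$ vertices has a clique of size $q$, where $4\le q\le n$, is NP-complete (Karp, 1972). Our main result embeds this problem in model (1).

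**Proposition 2.** *Fix $\eta\in(0,1/2)$. There are constants $C,n_0$ and a deterministic polynomial-time map with the following properties. For $n\ge n_0$, it sends $(G,q)$ to a dimension $k$, a grid $\Theta_I$, rational weights $w$, and a rational number $v\ge n^{-C}$ such that:*

1. *$(1-\eta)v\le V_I\le(1+\eta)v$.*
2. *If $G$ has a clique of size $q$, then $W_I\ge(1-\eta)v$.*
3. *If it has none, then $W_I\le\eta v$.*

*All three statements also hold with $2V(w)$ and $2W(w)$ in place of $V_I$ and $W_I$.*

**Proposition 3.** *Fix $\lambda\in(0,1]$ and $r\ge0$. Suppose that, for every $k$, grid and tolerance, an efficient procedure returns with probability at least $3/4$ a test $\varphi$ of size at most $\alpha+\epsilon$ satisfying*
$$\max_i\mathcal R(\varphi,\theta_i)\le(1-\lambda)V_I+rW_I+\epsilon .\tag{3}$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for weighted regret, with $w$ part of the input and $V(w),W(w)$ in (3).*

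Proposition 1 attains (3) with $\lambda=r=0$, so its coefficient on $V_I$ is the best possible. Taking $r=\lambda$ rules out closing a fixed fraction of the gap $V_I-W_I$. Taking $\lambda=1$ rules out every constant-factor approximation to $W_I$.

These are worst-case statements, in which $k$ and $1/\epsilon$ grow polynomially with $n$. They make no claim about a fixed number of instruments, including AF's scalar case, or about a fixed tolerance.

## 3 An illustration

We first exhibit a grid on which similarity is costly. Take $d$ instruments and the cube
$$\Gamma_d=\{(\beta,\pi):\beta=1,\ \pi\in\{-1,1\}^d\}.$$
Each instrument has known strength and unknown sign. Let $B_d$ be the smallest average type II error over $\Gamma_d$ of a conditionally similar test.

**Proposition 4.** *We have $B_d>0$. There is $c>0$ such that, for all large $d$, some test of level $\alpha/2$ has type II error at most $e^{-cd}B_d$ at every point of $\Gamma_d$. On this grid, therefore, $W_I/V_I\le e^{-cd}/(1-e^{-cd})$.*

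The nonsimilar test rejects outright on a set of values of $U$ that is unlikely under every null. A conditionally similar test cannot do so.

The grid in Proposition 2 adds two blocks of instruments to this example. It has two kinds of alternatives, which we call targets and anchors.

| | $\beta$ | Block 1 of $\pi$ | Block 2 of $\pi$ | Block 3 of $\pi$ |
|---|---|---|---|---|
| Targets | $1$ | any point of $\{-1,1\}^d$ | $t_0e_j$, $1\le j\le J$ | $0$ |
| Anchors | $1/J$ | any $x\in X$ | $0$ | any $a\in A$ |

*Table 1: The grid in Proposition 2. The $e_j$ are coordinate vectors. The numbers $t_0,J$ and the finite sets $X,A$ are chosen in Appendix A.2.*

Block 2 multiplies the attainable type II errors at the targets by a small common factor. A competitive test must then have very small regret everywhere. The anchors are close to the null, so such a test must have null rejection probability very close to $\alpha$ at their first stages.

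The set $A$ encodes the graph. If there is a clique, this requirement and size control together force approximate similarity in block 1. If there is none, the requirement can be met while keeping almost all of the gain in Proposition 4.

## 4 Conclusion

Conditional similarity was adopted by AF to avoid the computational cost of size control. With many instruments and a shrinking tolerance, that cost is unavoidable in the worst case unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Nonsimilar tests can remove nearly all of the regret, yet no efficient procedure can guarantee a fixed share of the available gain. Whether the unrestricted problem can be solved in polynomial time for each fixed tolerance is not settled here.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

Given $U$, exchangeability makes $\varrho$ uniform on $\{0,\dots,D\}$ under the null. Hence (2) has conditional size $\alpha$.

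Set $\xi=\alpha\epsilon/4$ and $D=\lceil4/(\epsilon\xi^2)\rceil$. Let $p$ be the randomized conditional $p$-value of $L_w$. The test $\mathbf 1\{p\le\alpha-\xi\}$ maximizes WAP at conditional size $\alpha-\xi$. Comparing it with $(1-\xi/\alpha)$ times the exact best response shows that it loses at most $\epsilon/4$ in WAP. Given $p$, we have $\varrho\sim\mathrm{Bin}(D,p)$. When $p\le\alpha-\xi$, rule (2) can accept only if $\varrho-Dp>\xi D/2$, which has probability at most $1/(D\xi^2)\le\epsilon/4$. Thus (2) has weighted regret at most $V(w)+\epsilon/2\le V_I+\epsilon/2$.

Run $K=\lceil32\epsilon^{-2}\log I\rceil$ rounds of exponential weights with step $\sqrt{2\log I/K}$. With $O(\epsilon^{-2}\log(IK))$ draws per alternative and round, all estimated regrets are within $\epsilon/8$ of the truth with probability at least $3/4$. For rewards in $[-1,1]$, the largest average reward exceeds the average weighted reward by at most $\sqrt{2\log I/K}\le\epsilon/4$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The average test therefore has maximum regret at most $V_I+\epsilon$. ∎

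### A.2 Proof of Proposition 2

For bounded measurable $h$ on $\mathbb R^N$, write $Th(x)=\mathbb Eh(x+Z)$, where $Z\sim N(0,I_N)$. We use Proposition 4 and two lemmas, all proved below.

**Lemma 1.** *Fix $\gamma\in(0,1)$. For large $n$, one can compute from $(G,q)$ in polynomial time an integer $N\in[n,2n^2]$ and a finite set $A\subset\mathbb Q^N$, contained in a ball about $0$ whose radius depends only on $\gamma$, with the following properties. Let $\omega=N^{-144}$.*

*(a) If $G$ has a $q$-clique, then every $h$ with $|h|\le1$, $Th\ge0$ on $\mathbb R^N$ and $Th\le\omega$ on $A$ satisfies $Th(0)\le\gamma$.*

*(b) Otherwise, some $\kappa:\mathbb R^N\to[-\gamma,1]$ satisfies $T\kappa\ge0$ on $\mathbb R^N$, $T\kappa=0$ on $A$, and $T\kappa(0)\ge1-\gamma$.*

**Lemma 2.** *Fix $\gamma\in(0,1)$ and $0<\zeta\le\gamma^{3/2}/3$. For large $\tau$, take an integer $J$ with $\gamma/8\le J\Phi(-\tau)\le\gamma/4$, and put*
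$$t_0=(1+\zeta)\tau/\sqrt2,\qquad\delta=\Phi(-\zeta\tau).$$
*Consider model (1) with $J$ instruments and alternatives $(1,t_0e_j)$, $j\le J$. As $\tau\to\infty$:*

*(a) Some test $\psi$ of conditional size exactly $\gamma$ has type II error at most $(1+o(1))\delta$ at every alternative.*

*(b) The likelihood ratio $L$ of their uniform mixture with respect to $N(0,I_{2J})$ eventually satisfies $\mathbb E_{(0,0)}(\delta-L)_+\le\gamma\delta$.*

**Step 1: constants.** By Proposition 4, fix $d$ and a level-$\alpha/2$ test $\varphi_0$ whose type II error on $\Gamma_d$ is at most $\eta B/8$, where $B=B_d$. Average the conditional Neyman–Pearson test over the sign changes $(s_j,u_j)\mapsto(-s_j,-u_j)$. This gives $\psi_0\in\mathcal C_\alpha$ with type II error $B$ at every point of $\Gamma_d$.

There are a nonempty finite $X\subset\mathbb Q^d$ and $\gamma_1>0$ such that every test $\varphi$ with $d$ instruments satisfies
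$$\max_{x\in X}|\mathbb E_{(0,x)}\varphi-\alpha|\le\gamma_1\ \Longrightarrow\ 2^{-d}\sum_{\theta\in\Gamma_d}\mathbb E_\theta(1-\varphi)\ge(1-\eta/4)B.\tag{4}$$
If not, let $X$ increase to $\mathbb Q^d$ and $\gamma_1$ decrease to $0$, and take a weak-* convergent subsequence of counterexamples. The limit has null rejection probability $\alpha$ on $\mathbb Q^d$, and by continuity on $\mathbb R^d$. By completeness of the normal location family it is conditionally similar. Its average type II error is below $B$, a contradiction.

Fix a rational $\gamma>0$ with $\gamma\le\min\{\gamma_1,\ \alpha\eta B/8,\ 1-\alpha\}$. Fix $\zeta$ as in Lemma 2 with $(1+\zeta)/\sqrt2$ rational. All these choices depend only on $\alpha$ and $\eta$.

**Step 2: the grid.** Take $N,A,\omega$ from Lemma 1, and let $P=|X||A|$. Apply Lemma 2 with
$$\tau=\big\lceil\zeta^{-1}\sqrt{2\log(2P/\omega)}\big\rceil .$$
Then $\delta\le\omega/(2P)$ and $\tau\to\infty$ as $n\to\infty$. Since $\tau^2=O(\log n)$, both $J$ and $1/\delta$ are polynomially bounded.

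Use the grid in Table 1, with $k=d+J+N$. Let $w$ spread mass $1/2$ uniformly on the targets and $1/2$ uniformly on the $P$ anchors. Let $v$ be a rational number with $|v/(\delta B)-1|\le\eta/4$. All of this can be computed in polynomial time.

At a target, $|\beta|\|\pi\|\ge\tau/\sqrt2$, so $1-b(\theta)=o(\delta)$. At an anchor, $|\beta|\|\pi\|=O(1/J)=o(\delta)$. Uniformly over tests, therefore,
$$\mathcal R(\varphi,\theta)=\begin{cases}\mathbb E_\theta(1-\varphi)+o(\delta)&\text{at targets,}\\ \alpha-\mathbb E_{(0,\pi)}\varphi+o(\delta)&\text{at anchors.}\end{cases}\tag{5}$$
Below, *the criterion* means either maximum regret or twice the weighted regret. Every bound applies to both.

**Step 3: lower bounds.** Let $\varphi\in\mathcal L_\alpha$, so that all its regrets are nonnegative. For $x\in X$, integrate $\alpha-\varphi$ over every variable except block 3 of $U$, under a null whose first two blocks are $(x,0)$. Call the result $h_x$. Then $|h_x|\le1$ and
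$$Th_x(a)=\alpha-\mathbb E_{(0,(x,0,a))}\varphi\ge0\qquad(a\in\mathbb R^N).$$
If $Th_x(a)>\omega$ for some $x\in X$ and $a\in A$, then by (5) that anchor has regret at least $P\delta$. The criterion is then at least $\delta$.

Suppose there is no such pair. If $G$ has a $q$-clique, Lemma 1(a) gives $Th_x(0)\le\gamma$ for every $x\in X$. If $\varphi\in\mathcal C_\alpha$, the same bound holds for any graph, because $Th_x\equiv0$.

In either case, integrating blocks 2 and 3 of $\varphi$ against the standard normal law gives a test to which (4) applies. Let $\mathbb E$ draw block 1 from the uniform mixture on $\Gamma_d$ and the other blocks from the standard normal law. By Lemma 2(b), the average type II error over the targets is
$$\mathbb E[(1-\varphi)L]\ge\delta\,\mathbb E(1-\varphi)-\gamma\delta\ge(1-3\eta/8)\delta B .$$
By (5), the criterion is at least $(1-\eta/2)\delta B\ge(1-\eta)v$ for large $n$. This proves statement 2 and the lower bound in statement 1.

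**Step 4: upper bounds.** Let $\alpha_1=(\alpha-\gamma)/(1-\gamma)$, which lies in $[\alpha-\gamma,\alpha]$. Given a test $\varphi_1$ on blocks 1 and 3, set
$$\varphi=1-(1-\psi)(1-\varphi_1),$$
where $\psi$ is the test of Lemma 2(a) on block 2. The blocks are independent. Hence $\varphi$ has level $\alpha$ if $\varphi_1$ has level $\alpha_1$, and it rejects with probability exactly $\alpha$ at any null where $\varphi_1$ rejects with probability $\alpha_1$. At targets, its type II error is at most $(1+o(1))\delta$ times that of $\varphi_1$.

First take $\varphi_1=(\alpha_1/\alpha)\psi_0$. Then $\varphi\in\mathcal C_\alpha$, and $\varphi_1$ has type II error at most $B+\gamma/\alpha\le(1+\eta/8)B$. By (5), the criterion is at most $(1+\eta/4)\delta B\le(1+\eta)v$. This completes statement 1.

Now suppose $G$ has no $q$-clique. Apply $\kappa$ from Lemma 1(b) to block 3 of $U$, and take
$$\varphi_1=\alpha_1+\kappa\cdot(\varphi_0-\alpha_1).$$
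This lies in $[0,1]$, because $-\gamma\le\kappa\le1$ and $\gamma\le\alpha_1\le1-\gamma$. At a null with first block $x$ and third block $a$, it rejects with probability
$$\alpha_1-T\kappa(a)\big(\alpha_1-\mathbb E_{(0,x)}\varphi_0\big).$$
Since $\alpha_1\ge\alpha/2$, this is at most $\alpha_1$, with equality for $a\in A$. At a target $\theta$, its type II error is
$$(1-T\kappa(0))(1-\alpha_1)+T\kappa(0)\,\mathbb E_\theta(1-\varphi_0)\le\gamma+\eta B/8\le\eta B/4 .$$
By (5), the criterion is at most $(1+o(1))\eta\delta B/4\le\eta v$. This proves statement 3. ∎

### A.3 Proof of Proposition 3

Apply Proposition 2 with $\eta=\lambda/(4(r+2))$. Run the procedure with a rational $\epsilon\in[\alpha\lambda v/16,\ \alpha\lambda v/8]$, and suppose it succeeds.

If there is no clique, its test $\varphi$ has maximum regret at most $(1-\lambda+(r+1)\eta+\lambda/8)v$. If there is a clique, note that $\alpha\varphi/(\alpha+\epsilon)$ has level $\alpha$ and differs from $\varphi$ by at most $\epsilon/\alpha$. The maximum regret of $\varphi$ is then at least $(1-\eta-\lambda/8)v$.

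These bounds differ by $\lambda v/2$. Since $v\ge n^{-C}$, polynomially many simulations of the test at each grid point distinguish them with probability at least $0.99$. This decides the clique problem with probability above $2/3$. For weighted regret, replace $v$ by $v/2$. ∎

### A.4 Proof of Proposition 4

Let $\phi$ be the standard normal density and $Z\sim N(0,1)$. Define
$$\chi(u)=\mathbb E\log\cosh(Z+u),\qquad p_*(u)=\phi(u)e^{\chi(u)}/c_*,$$
where $c_*$ normalizes the even density $p_*$. We claim that its characteristic function satisfies $|\hat p_*(t)|>e^{-t^2/2}$ for some $t$.

Suppose not. By Fourier inversion, $p_*$ extends to an entire function with $|p_*(x+\mathrm iy)|\le e^{y^2/2}/\sqrt{2\pi}$. The Gaussian convolution $\chi$ is also entire, so $\operatorname{Re}\chi(x+\mathrm iy)\le\log c_*+x^2/2$. By the Borel–Carathéodory inequality, $\chi$ is a polynomial of degree at most two. This contradicts $\chi(u)/|u|\to1$ as $u\to\pm\infty$.

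For such a $t$ and a suitable sign, $f(u)=\pm\cos(tu)-e^{-t^2/2}$ has positive mean under $p_*$. Under $N(x,1)$ its mean is $e^{-t^2/2}(\pm\cos(tx)-1)\le0$, for every $x$.

We now change measure as in Stein's lemma. Put
$$\Delta=\sum_{j=1}^d\big[\log\cosh(S_j+U_j)-\chi(U_j)\big].$$
Under the null and given $U$, this has mean zero and variance at most $d$, because $\log\cosh$ is 1-Lipschitz. The uniform mixture on $\Gamma_d$ has likelihood ratio $e^{-d}\prod_j\cosh(s_j+u_j)$ with respect to $N(0,I_{2d})$. The average type II error of any test is therefore
$$(c_*/e)^d\,\mathbb E_*[(1-\varphi)e^\Delta],\tag{6}$$
where $\mathbb E_*$ draws $S\sim N(0,I_d)$ and, independently, the $U_j$ i.i.d. from $p_*$.

Fix $C$ with $C^{-2}\le\min\{\alpha/4,(1-\alpha)/2\}$. For a conditionally similar test, Chebyshev's inequality given $U$ shows that $\mathbb E_*[(1-\varphi)\mathbf 1\{\Delta\ge-C\sqrt d\}]\ge(1-\alpha)/2$. Hence
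$$B_d\ge(c_*/e)^d\,e^{-C\sqrt d}(1-\alpha)/2>0 .$$

Let $\varphi_0$ reject when $\Delta>C\sqrt d$ or $\sum_jf(U_j)>C\sqrt d$. Each event has probability at most $\alpha/4$ under every null. The test is invariant under the sign changes $(s_j,u_j)\mapsto(-s_j,-u_j)$, so its type II error is constant on $\Gamma_d$. By (6), that error is at most
$$(c_*/e)^d\,e^{C\sqrt d}\,\Pr\nolimits_*\Big(\sum_jf(U_j)\le C\sqrt d\Big).$$
The last probability is exponentially small in $d$ by Hoeffding's inequality. This gives the bound $e^{-cd}B_d$.

It follows that $W_I\le e^{-cd}B_d$. It also follows that $1-b(\theta)\le e^{-cd}B_d$ on $\Gamma_d$, whence $V_I\ge(1-e^{-cd})B_d$. ∎

### A.5 Proof of Lemma 1

We encode the graph in the fourth-order Taylor coefficients of $Th$ at several points of a line. Without a clique, $Th$ may have zeros of order four at these points. A clique forces, in the limit, zeros of order six. We then choose a point on the line where the first pattern allows $Th$ to be near one and the second forces it to be near zero.

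**The quadratic form.** Write $G=(\mathcal V,\mathcal E)$. Use $N=1+2|\mathcal V|+2|\mathcal E|$ coordinates: one labelled $0$, and two labelled $p$ and $p'$ for each $p\in\mathcal V\cup\mathcal E$. Choose a rational $\nu\ge1$ with $O(\log n)$ digits such that
$$\rho:=1-\frac{\nu^4}2\in\Big[\frac1{q-3/2},\frac1{q-2}\Big].$$
Put $\mu=\nu^2$, so that $\mu^2=2-2\rho$. Let $\mathcal Z$ consist of the vectors
$$e_0+e_{p'},\quad e_{p'}+e_p\quad(p\in\mathcal V\cup\mathcal E),\qquad e_i+e_j+\mu e_l\quad(l=\{i,j\}\in\mathcal E).$$

**Lemma 3.** *(a) If $G$ has no $q$-clique, there is a symmetric $F^*$ with unit diagonal and entries in $[-1,1]$ such that $x^\top F^*x\ge0$ for all $x\ge0$, with equality on $\mathcal Z$.*

*(b) Let $x_*$ be the indicator vector of a $q$-clique. Suppose $F$ is symmetric, $x_*^\top Fx_*\ge-\xi$, and $|(Fa)_p|\le\xi$ whenever $a\in\mathcal Z$ and $a_p>0$. Then $F_{00}\le Cn^2\xi$ for an absolute constant $C$.*

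*Proof.* (a) Set $F^*_{0p'}=F^*_{p'p}=-1$. For each edge $l=\{i,j\}$, set $F^*_{ij}=-\rho$ and $F^*_{il}=F^*_{jl}=-\mu/2$. Extend by symmetry and set all other entries to $1$.

The block on $\{i,j,l\}$ is the Gram matrix of unit vectors $z_i$, $z_j$ and $-(z_i+z_j)/\mu$, where $z_i^\top z_j=-\rho$. Thus the block on the support of each $a\in\mathcal Z$ is positive semidefinite and annihilates $a$.

Following Motzkin and Straus, take a minimizer of the form on the simplex with the smallest support. If two support indices had off-diagonal entry $1$, the form would be affine under transfers of mass between them, and the support could be reduced. So all off-diagonal entries on the support are negative. Such a set of indices either lies in the support of some $a\in\mathcal Z$ or is a clique of $G$. A clique has size at most $q-1$, so its block has smallest eigenvalue at least $1-\rho(q-2)\ge0$. The minimum is nonnegative in both cases.

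(b) The two-point vectors in $\mathcal Z$ give $|F_{pp}-F_{00}|\le4\xi$ for every coordinate $p$. For $a=e_i+e_j+\mu e_l$,
$$(Fa)_i+(Fa)_j-\mu(Fa)_l=F_{ii}+F_{jj}+2F_{ij}-\mu^2F_{ll}.$$
Hence $F_{ij}=-\rho F_{00}+O(\xi)$ on every edge, and
$$-\xi\le x_*^\top Fx_*=-q\big(\rho(q-1)-1\big)F_{00}+O(q^2\xi).$$
The claim follows because $q(\rho(q-1)-1)\ge1/2$. ∎

**A function with a high-order zero.** For complex $b$ with $|b-1/4|\le1/4$ and $b\ne1/2$, we have $\operatorname{Re}[b/(1-2b)]\ge0$. A Gaussian integral in one dimension gives
$$E_b(u):=(1-2b)^{-1/2}e^{-bu^2/(1-2b)},\qquad TE_b(s)=e^{-bs^2}.\tag{7}$$
We record two consequences for real $0<b\le1/4$. First, differentiating in $s$ shows that any polynomial times $e^{-bs^2}$ has a bounded preimage under $T$, depending linearly on the polynomial. Second, Cauchy's estimate on the circle of radius $b/2$ about $b$ gives
$$s^{2r}e^{-bs^2}=T\big[(-\partial_b)^rE_b\big](s),\qquad\|\partial_b^rE_b\|_\infty\le2\,r!\,(2/b)^r.\tag{8}$$

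**Lemma 4.** *Let $Q_M(s)=\Pr\{2M\le\mathrm{Poisson}(s^2/5)\le3M\}$. Then $Q_M=T\kappa_M$ for a bounded real function $\kappa_M$, and $\sup_u\operatorname{dist}(\kappa_M(u),[0,1])\to0$ as $M\to\infty$.*

*Proof.* For $|z|<3/2$, expand
$$\Psi_u(z)=\sqrt{\frac5{3+2z}}\,\exp\Big(-u^2\frac{1-z}{3+2z}\Big)=\sum_{j\ge0}c_j(u)z^j .$$
For $|z|\le1$ this equals $E_{(1-z)/5}(u)$. Extracting coefficients in (7) gives $Tc_j(s)=e^{-s^2/5}(s^2/5)^j/j!$. We may therefore take $\kappa_M=\sum_{j=2M}^{3M}c_j$.

We compare the $c_j(u)$ with the probabilities of the integer-valued variable $Y_u=\lfloor4u^2/25\rfloor+\mathrm{Poisson}(u^2/25)$. On $[-\pi,\pi]$, consider the functions
$$\frac{1-e^{\mathrm i\vartheta}}{3+2e^{\mathrm i\vartheta}}\qquad\text{and}\qquad\frac{1-e^{\mathrm i\vartheta}-4\mathrm i\vartheta}{25}.$$
Both equal $-\mathrm i\vartheta/5+\vartheta^2/50+O(|\vartheta|^3)$, and both have real part at least $(1-\cos\vartheta)/25$. The square root in $\Psi_u$ and the rounding in $Y_u$ contribute factors $1+O(|\vartheta|)$. Thus, for absolute constants $C,c>0$,
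$$\big|\Psi_u(e^{\mathrm i\vartheta})-\mathbb Ee^{\mathrm i\vartheta Y_u}\big|\le C(|\vartheta|+u^2|\vartheta|^3)e^{-cu^2\vartheta^2}.$$
Since $|\sum_{j=2M}^{3M}e^{-\mathrm ij\vartheta}|\le\pi/|\vartheta|$, Fourier inversion yields
$$|\kappa_M(u)-\Pr(2M\le Y_u\le3M)|=O(1/|u|),$$
uniformly in $M$. This handles large $|u|$. On any bounded set of $u$, Cauchy's estimate on $|z|=5/4$ gives $c_j(u)=O((4/5)^j)$, so $\kappa_M\to0$ uniformly there. ∎

**Construction of $A$.** Put $M=9\ell^2$ and $R=10\ell$. The Poisson mean $R^2/5=20\ell^2$ lies strictly between $2M=18\ell^2$ and $3M=27\ell^2$. We can therefore fix an integer $\ell$ so large that
$$-\gamma/8\le\kappa_M\le1+\gamma/8,\qquad Q_M(R)\ge1-\gamma/8,\qquad e^{-0.07\ell^2}<\gamma .$$
Write $Q_M(s)=s^{4M}g(s)e^{-s^2/5}$, where $g$ is a positive polynomial. Fix distinct rationals $s_1,\dots,s_M\in(0,1)$ so small that the preimage of
$$\widetilde Q(s)=g(s)e^{-s^2/5}\prod_{j=1}^M(s-s_j)^4$$
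is within $\gamma/8$ of $\kappa_M$ in supremum norm. These choices depend only on $\gamma$.

Write points of $\mathbb R^N$ as $(s,y)$, where $s$ is coordinate $0$. For $x\ge0$ and $\sigma\in\{-1,1\}^N$, define
$$P_j(x,\sigma)=\Big(s_j+\sigma_0\sqrt{x_0},\ \big(N^2\sigma_p\sqrt{x_p}\big)_{p\ne0}\Big).$$
With $t=N^{-36}$, so that $\omega=t^4$, let
$$A=\{P_j(ca,\sigma):\ j\le M,\ a\in\mathcal Z,\ c\in\{0,t^2,t\},\ \sigma\in\{-1,1\}^N\}.$$
Each $a$ has at most three nonzero entries, so $|A|\le24M|\mathcal Z|$. The points are rational and have bounded norm. We prove Lemma 1 with $(R,0)$ in place of the origin. Translating $A$ then gives the stated version.

**Proof of (b).** Let $x^{(j)}_0=(s-s_j)^2$ and $x^{(j)}_p=y_p^2/N^4$ for $p\ne0$. With $F^*$ from Lemma 3(a), define
$$Q(s,y)=g(s)\,e^{-s^2/5}\,e^{-\|y\|^2/N^2}\prod_{j=1}^M x^{(j)\top}F^*x^{(j)} .$$
Then $Q\ge0$ everywhere, $Q=0$ on $A$, and $Q(R,0)=\widetilde Q(R)\ge1-\gamma/4$.

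Expand the product in the variables $y_p^2/N^4$. The term of degree zero is $\widetilde Q(s)e^{-\|y\|^2/N^2}$. By (7), its preimage is that of $\widetilde Q$ times a function with values in $[0,1+O(1/N)]$.

For $1\le r\le2M$, there are $O(N^r)$ terms of degree $r$. In each, the polynomial in $s$ has bounded degree and bounded coefficients. By (8) with $b=N^{-2}$, each has a preimage of norm $O(N^{-4r}N^{2r})$. Here the coordinates absent from the monomial contribute a total factor of at most $1+O(1/N)$. Together these terms have a preimage of norm $O(1/N)$.

For large $n$, therefore, $Q=T\tilde\kappa$ with $-\gamma/2\le\tilde\kappa\le1+\gamma/2$. Take $\kappa=\tilde\kappa/(1+\gamma/2)$.

**Proof of (a).** Let $H=Th$. Its derivatives of order at most six along unit vectors are bounded by absolute constants. Fix $j$, and let $f(x)$ be the average of $H(P_j(x,\sigma))$ over $\sigma$. Averaging removes every Taylor monomial with an odd exponent, so
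$$0\le f(x)=f_0+c^\top x+x^\top Fx+O(N^{12}\|x\|_1^3)\qquad(x\ge0).$$
Here $F$ is symmetric with entries $O(N^8)$, and
$$f_0=H(s_j,0),\qquad c_0=\tfrac12\partial_s^2H(s_j,0),\qquad F_{00}=\tfrac1{24}\partial_s^4H(s_j,0).$$

By hypothesis, $f\le t^4$ at $0$, $t^2a$ and $ta$ for each $a\in\mathcal Z$. In particular $0\le f_0\le t^4$. Nonnegativity at $t^2e_p$ gives $c_p\ge-O(N^{12}t^2)$, and the bound at $t^2a$ gives $c^\top a\le O(N^{12}t^2)$. Every coordinate lies in the support of some $a\in\mathcal Z$, whose nonzero entries are in $[1,2]$. Hence $|c_p|=O(N^{12}t^2)$ for all $p$, and
$$t^{-2}f(tx)=x^\top Fx+O\big(N^{12}t(1+\|x\|_1)^3\big).\tag{9}$$

Equation (9) gives $a^\top Fa\le O(N^{12}t)$ on $\mathcal Z$. If $a_p>0$, nonnegativity in (9) at $x=a\pm\sqrt t\,e_p$ then gives $|(Fa)_p|=O(N^{12}\sqrt t)$. At the indicator of a clique, it gives $x_*^\top Fx_*\ge-O(N^{15}t)$. Lemma 3(b) thus applies with $\xi=O(N^{-3})$ and yields $F_{00}\le O(1/N)$. Taking $x=e_0$ in (9) gives $F_{00}\ge-O(1/N)$. We conclude that
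$$H,\ \partial_s^2H,\ \partial_s^4H\ \text{ are }O(1/N)\text{ at each }(s_j,0).\tag{10}$$

Suppose (a) fails along a sequence with $n\to\infty$. Each function $s\mapsto H(s,0)$ is the Gaussian convolution of a function bounded by one. It therefore extends to an entire function bounded by $e^{(\operatorname{Im}z)^2/2}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $H_\infty$. The limit obeys the same bound, is nonnegative on $\mathbb R$, and has $H_\infty(R)\ge\gamma$.

By (10), the derivatives of $H_\infty$ of orders $0$, $2$ and $4$ vanish at each $s_j$. Real zeros of a nonnegative analytic function have even order, so each $s_j$ is a zero of order at least six.

We have $|H_\infty(z)e^{z^2/4}|\le e^{|z|^2/4}$. On the disc of radius $R_1=\sqrt{108}\,\ell$, divide this function by the Blaschke factors of these zeros and apply the maximum principle:
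$$H_\infty(R)\le e^{(R_1^2-R^2)/4}\prod_{j=1}^M\Big(\frac{R_1(R-s_j)}{R_1^2-s_jR}\Big)^6\le e^{2\ell^2}\Big(\frac R{R_1}\Big)^{54\ell^2}=e^{(2-27\log1.08)\ell^2}.$$
Since $27\log1.08>2.07$, this is smaller than $\gamma$, a contradiction. ∎

### A.6 Proof of Lemma 2

Let $Y_l=(S_l+U_l)/\sqrt2$ and $m=(1+\zeta)\tau$. Under alternative $j$, the $Y_l$ are independent normals with unit variance. The mean of $Y_j$ is $m$, and the other means are zero. Note that $\zeta<1/3$.

(a) Under the null, $\Pr(Y_l>\tau\mid U)=p(U_l)$, where $p(u)=\Phi(u-\sqrt2\tau)$. Reject when
$$\max_lY_l>\tau\quad\text{and}\quad\sum_lp(U_l)\le\gamma .$$
The conditional size is at most $\gamma$. Adding random rejections makes it exactly $\gamma$ and can only raise power. Under alternative $j$, the type II error is at most
$$\Pr(Y_j\le\tau)+\Pr\big(p(U_j)>\gamma/2\big)+\Pr\Big(\sum_{l\ne j}p(U_l)>\gamma/2\Big).$$
The first term equals $\delta$. The second is $o(\delta)$ by Markov's inequality, since $\mathbb Ep(U_j)=\Phi(-(1-\zeta)\tau/2)$.

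The sum in the third term has mean at most $\gamma/4$. For $l\ne j$, $\mathbb Ep(U_l)^2$ is the probability that two standard normals with correlation $1/2$ both exceed $\tau$. This is at most $\Phi(-2\tau/\sqrt3)$. The variance of the sum is therefore $O(e^{-\tau^2/6})=o(\delta)$, and Chebyshev's inequality completes the proof.

(b) We use a truncated second moment, a standard device in signal detection (see Ingster and Suslina, 2003). We have
$$L\ge\widetilde L:=\frac1J\sum_{l=1}^Je^{mY_l-m^2/2}\,\mathbf 1\{Y_l\le\tau\}.$$
Under $N(0,I_{2J})$, the variable $\widetilde L$ has mean $\delta$ and variance at most $J^{-1}e^{m^2}\Phi(\tau-2m)$. Using $\Phi(-x)\sim\phi(x)/x$,
$$\frac{\operatorname{Var}\widetilde L}{\delta^2}\le\frac{(1+o(1))\,\zeta^2}{(1+2\zeta)\,J\Phi(-\tau)}\le(1+o(1))\frac{8\gamma^2}9 .$$
Hence $\mathbb E(\delta-L)_+\le\mathbb E|\widetilde L-\delta|\le\gamma\delta$ for large $\tau$. ∎
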